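\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}

\title{Accelerated Equilibrium Computation in Liquid Restaking,\\
with a Matching Deterministic Lower Bound for Private Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the restaking game of Zhang, Cho, and Marmolejo-Coss\'io, $n$ allocators with convex risk costs compete for reward pools that are shared proportionally. With positive background stake, those authors prove that the game is $\mu_R$-strongly monotone. Their projected method reaches accuracy $\varepsilon$ in $O(\varrho^2\log(1/\varepsilon))$ rounds, where $\varrho$ is the Lipschitz constant of the pseudo-gradient divided by $\mu_R$.

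Under the same assumptions, we give a globally convergent method that needs $O((\sqrt{n\chi}+\sqrt{L/\mu_R})\log(1/\varepsilon))$ rounds. Here $L$ is the smoothness of the costs and $\chi$ is the largest ratio of total available stake to background stake. The leading factor is $O(\sqrt\varrho)$. In each round, an allocator evaluates one gradient and exactly solves one separable concave problem. When costs are private and the number of positions is unrestricted, we prove a matching lower bound for deterministic query protocols, for $n\ge3$, $\chi\ge16$, and inverse-polynomially small $\varepsilon$.

The method also works without background stake, provided no allocator monopolizes a position at equilibrium. After an explicit burn-in, $\chi$ is replaced by $1/\delta$, where $1-\delta$ is a known bound on equilibrium shares.
\end{abstract}

\section{Introduction}

Liquid-restaking pools pledge capital to services in return for rewards and accept the risk of being slashed. A service that divides a fixed reward in proportion to exposure creates a contest among these pools. Collateral limits and correlated slashing then tie each pool's decisions together across contests.

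\citet{zhang2026} model this market as a concave game. Their main equilibrium result, Theorem~6.1, assumes that every position has positive background stake. It shows that the negative pseudo-gradient $\cF$ is strongly monotone with an explicit modulus $\mu_R$, so the equilibrium is unique. It also shows that projected steps of length below $2\mu_R/L_\cF^2$ converge linearly, where $L_\cF$ is a Lipschitz constant of $\cF$. Their Corollary~6.3 extends this to private convex costs. The guarantee requires order $\varrho^2$ rounds to halve the error, where $\varrho=L_\cF/\mu_R$. The best general-purpose first-order methods require order $\varrho$.

These numbers are large even in simple markets. Take $99$ allocators with linear costs and identical positions, and let background stake be one percent of all available stake. Then $\varrho=10^8$, so the two guarantees are of order $10^{16}$ and $10^8$. For the method developed here, the bound on the squared error shrinks by a factor $e$ every $400$ rounds.

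\paragraph{Approach and results.}
We describe an allocator's choice by its share of a position and the logarithm of the position's total exposure. Convexity of costs gives a monotonicity inequality in these coordinates that does not depend on the scale of any position. Equilibrium requires only that shares add to one, which is a linear constraint on the shares. A primal--dual method can exploit both facts.

Let $\chi$ be the largest ratio of total available stake to background stake, and let $L$ be the smoothness of the costs. Table~\ref{tab:rates} compares the resulting rate with earlier guarantees.

\begin{table}[ht]
\centering\small
\caption{Rounds per halving of the error bound, up to constants, in the model of \citet{zhang2026}. All entries use the modulus $\mu_R$.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Method & In general & Linear costs, identical positions\\
\midrule
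Projected method \citep{zhang2026} & $\varrho^2$ & $n^2\chi^6$\\
Extrapolation \citep{nesterov2011} & $\varrho$ & $n\chi^3$\\
Projected method, Proposition~\ref{prop:long} & $\varrho$ & $n\chi^3$\\
Share method, Theorem~\ref{thm:main}(a) & $\sqrt{n\chi}+\sqrt{L/\mu_R}\le2\sqrt\varrho$ & $\sqrt{n\chi}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
There are four results. First, with positive background stake, the share method attains the last row of Table~\ref{tab:rates} from any feasible profile (Theorem~\ref{thm:main}(a)). Second, it retains a square-root rate without background stake, after a burn-in, if no position is monopolized at equilibrium and bounds on equilibrium shares and totals are known (Theorem~\ref{thm:main}(b)). Third, the first rate is optimal among deterministic query protocols with private costs and arbitrarily many positions, for $n\ge3$, $\chi\ge16$, and high accuracy (Theorem~\ref{thm:lower}). Fourth, the original projected method tolerates steps of order $1/L_\cF$ (Proposition~\ref{prop:long}).

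Section~\ref{sec:context} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:shares} develops the share coordinates. Sections~\ref{sec:method} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:scope} discusses their scope.

\section{Context and Related Work}
\label{sec:context}

The analysis draws on contest theory, algorithms for monotone games, and oracle complexity.

\subsection{Contests and their dynamics}

Expressing a player's share as a function of total effort is a classical way to solve a single contest \citep{szidarovszky1997,cornes2005}. Lemma~\ref{lem:share} can be read as a quantitative version of the monotonicity of share functions that survives nonseparable costs across many contests. \citet{xu2022} prove existence and uniqueness for broad classes of multi-battle contests. We therefore make no novelty claim for uniqueness without background stake. We include a short proof because the algorithm needs explicit bounds on the equilibrium.

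For a single Tullock contest, \citet{elkind2024} prove convergence of continuous best responses and obtain an algorithm polynomial in $1/\varepsilon$. \citet{ghosh2026} proves exponential decay of the Nash gap under continuous, equal-speed best responses in socially concave games. \citet{mazziane2026} study learning in proportional auctions, and \citet{maljkovic2025} give a convergent semi-decentralized method for multi-stage contests with a fictitious participant. Our subject is the number of discrete rounds that computation requires.

\subsection{Rates for monotone games}

Strongly monotone variational inequalities can be solved in $O(\varrho\log(1/\varepsilon))$ steps \citep{nesterov2011}. For general games, first-order methods cannot improve the linear dependence on $\varrho$ \citep{ibrahim2020}. \citet{chen2017} accelerate the gradient component of an operator, but their bounds remain linear in the Lipschitz constant of the other component. Here that component is the reward term, whose Lipschitz constant is at least $(n+1)\chi^3\mu_R$.

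Our method uses several known devices. The extrapolated primal--dual update is that of \citet{chambolle2011}, analyzed in the metric of \citet{he2012}. Smooth costs are handled by Nesterov's acceleration \citep{nesterov2004} in the form given by \citet{tseng2008}. Adding a small cross term to an energy is familiar from hypocoercivity \citep{villani2009}. The new ingredient is the change of variables, and the associated payment schedule, that makes these devices apply globally to proportional rewards.

\subsection{Oracle lower bounds}

Our hard instances use Nesterov's quadratic chain \citep{nesterov2004}. Splitting its links between two groups follows \citet{arjevani2015}, and choosing its directions adaptively follows \citet{nemirovski1983} and \citet{woodworth2016}. We embed the chain in a contest with one dominant allocator, control the nonlinear reward terms, and allow arbitrary payment schedules as queries.

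\section{Model}
\label{sec:model}

\subsection{Exposure, rewards, and costs}

There are $n$ allocators and $m$ positions. Allocator $i$ chooses $x_i$ in a nonempty compact convex set $\cX_i\subseteq[0,W_i]^m$, where $W_i>0$. Position $j$ has reward $R_j>0$, background stake $b_j\ge0$, and total exposure $T_j=b_j+\sum_ix_{ij}$. With $0/0=0$, payoffs are
\[
u_i(x)=\sum_jR_j\frac{x_{ij}}{T_j}-c_i(x_i),\qquad c_i=f_i+\psi_i .
\]
The function $f_i$ is convex on $\R^m$ with $L$-Lipschitz gradient. The function $\psi_i$ is continuous and convex on $\cX_i$. Either may be zero. Norms are Euclidean, $\cX=\prod_i\cX_i$, and equilibria are pure. Write
\[
\overline T_j=b_j+\sum_iW_i,\qquad R_\Sigma=\sum_jR_j,\qquad R_{\min}=\min_jR_j .
\]
When every $b_j>0$, also write
\[
\chi=\max_j\frac{\overline T_j}{b_j},\qquad \mu_R=\min_j\frac{R_jb_j}{\overline T_j^{\,3}} .
\]

The \emph{baseline model} is that of \citet{zhang2026}. It has $\cX_i=\{x_i\in[0,W_i]^m:\1^\trans x_i\le\kappa_iW_i\}$ with $\kappa_i\in[1,m]$, $\psi_i=0$, and
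\[
f_i(x_i)=d^\trans x_i+\frac{\eta_i}2x_i^\trans Vx_i,\qquad \eta_i\ge0,\quad V\succeq0 .
\]
There we take $L=\max_i\eta_i\norm V$.

\subsection{Equilibrium shares}

If all totals are positive, let $s_{ij}=x_{ij}/T_j$ and $p_{ij}=(1-s_{ij})/T_j$. Allocator $i$'s marginal reward at position $j$ is $R_jp_{ij}$. An equilibrium with positive totals therefore satisfies
\begin{equation}
\label{eq:foc}
c_i(x')\ge c_i(x_i)+\sum_jR_jp_{ij}(x'_j-x_{ij})\qquad\text{for all $i$ and all }x'\in\cX_i .
\end{equation}
Call a profile \emph{contested} if $x_{ij}<T_j$ for all $i,j$. At such a profile each payoff is concave in the allocator's own action, so \eqref{eq:foc} is also sufficient for equilibrium.

If every $b_j>0$, all profiles are contested. An equilibrium then exists, because the strategy sets are compact and convex and payoffs are continuous and concave in own actions \citep[Theorem~1]{rosen1965}.

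For a contested equilibrium $x^\star$, write
\[
t_{ij}=\frac{x^\star_{ij}}{T_j^\star},\qquad t_{0j}=\frac{b_j}{T_j^\star},\qquad \delta^\star=1-\max_{i\ge1,\,j}t_{ij}>0 .
\]

\subsection{Rounds and queries}

A \emph{protocol} knows $L$ and all data except the costs. A round has two stages. The protocol first picks one point for each allocator and learns $f_i$ and $\nabla f_i$ there. It then sends, simultaneously, a continuous function $\pi_i:\cX_i\to\R$ to each allocator. It learns a maximizer of $\pi_i-\psi_i$ and the value of $\psi_i$ there. Ties may be broken arbitrarily, and the protocol's own computation is free.

A projected pseudo-gradient step is one round with $\psi_i=0$. A simultaneous best response is one round with $f_i=0$.

\section{Shares and Curvature}
\label{sec:shares}

We begin with one allocator at one position. The resulting inequality gives uniqueness and drives the convergence proof.

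\subsection{A share inequality}

In the following lemma, $T$ is a conjectured total. It need not equal actual total exposure.

\begin{lemma}[Share inequality]
\label{lem:share}
Let $T^\star>0$, $t\in[0,1)$, $x^\star=tT^\star$, and $p^\star=(1-t)/T^\star$. For $T>0$ and $x\ge0$, put $s=\min\{1,x/T\}$, $p=(1-s)/T$, and $z=\log(T/T^\star)$. Define $\cD$ by
\begin{equation}
\label{eq:D}
-(p-p^\star)(x-x^\star)=(s-t)z+\cD .
\end{equation}
Then, for every $q\in[-1,1]$ and every $\overline T\ge\max\{x,T^\star\}$,
\begin{align}
\cD&\ge(s-t)^2+t(1-t)(qz-q^2),\label{eq:Da}\\
\cD&\ge\frac{1-t}{3\overline T^{\,2}}(x-x^\star)^2 .\label{eq:Db}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(z)=e^z-1-z\ge0$ and $v=x/T^\star\ge se^z$. We have $px=s(1-s)$, $p^\star x^\star=t(1-t)$, $p^\star x=(1-t)v$, and $px^\star=t(1-s)e^{-z}$. Substitution gives
\begin{equation}
\label{eq:Dexact}
\cD=(s-t)^2+(1-t)A+t(1-s)\phi(-z),\qquad A=v-s-sz\ge s\phi(z).
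\end{equation}
For $|q|\le1$, with $0\log0=0$,
\[
\sup_z\,[qz-\phi(z)]=(1+q)\log(1+q)-q\le q^2 .
\]
Hence both $\phi(z)$ and $\phi(-z)$ are at least $\max\{0,qz-q^2\}$. Since $s(1-t)+t(1-s)\ge\min\{t,1-t\}\ge t(1-t)$, this proves \eqref{eq:Da}.

Put $M=\overline T/T^\star\ge\max\{1,v\}$. If $s>0$, then $z\le\log(v/s)$, so
\[
A\ge\int_s^v\frac{r-s}{r}\,dr\ge\frac{(v-s)^2}{2M}.
\]
The outer inequality also holds when $s=0$, because then $v=0$. Cauchy--Schwarz and \eqref{eq:Dexact} give
\[
(v-t)^2\le\Bigl(1+\frac{2M}{1-t}\Bigr)\cD\le\frac{3M}{1-t}\cD .
\]
Multiplying by $(T^\star)^2$ proves \eqref{eq:Db}.
\end{proof}

Background stake contributes a similar term. With $t_0=b/T^\star$, set $\cD_0=t_0z(1-e^{-z})\ge0$. For $|q|\le1$ and $T,T^\star\le\overline T$,
\begin{equation}
\label{eq:D0}
\cD_0\ge t_0(qz-q^2),\qquad \cD_0\ge\frac b{\overline T}z^2 .
\end{equation}
The first bound holds because $z(1-e^{-z})-\phi(-z)=1-(1+z)e^{-z}\ge0$. The second is the mean value theorem for $\xi\mapsto be^{-\xi}$ between $\log T$ and $\log T^\star$.

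\paragraph{Interpretation.}
Suppose an allocator optimizes against the marginal rewards $R_jp_j$ implied by conjectured totals. Convexity of its cost gives $\sum_jR_j(p_j-p_j^\star)(x_j-x_j^\star)\ge0$. The lemma turns this into
\[
\sum_jR_j(s_j-t_j)z_j\le-\sum_jR_j(s_j-t_j)^2 .
\]
Shares thus move against log totals, with a constant that is independent of costs, capital, and background stake.

\subsection{Equilibrium without background stake}

\begin{proposition}[Uniqueness and explicit bounds]
\label{prop:unique}
A contested equilibrium is the only equilibrium of its game. In the baseline model, suppose $n\ge2$, every $d_j>0$, and $V$ has nonnegative entries. Then for every $b\ge0$ there is a contested equilibrium. With $\mathbf e_j$ the $j$th coordinate vector, it satisfies
\begin{equation}
\label{eq:apriori}
T_j^\star\ge\underline T_j:=\min_i\frac{2R_jW_i}{4c_i(W_i\mathbf e_j)+R_\Sigma},
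\qquad
\delta^\star\ge\min_j\frac{d_j\underline T_j}{R_j}.
\end{equation}
\end{proposition}

\begin{proof}
Let $x^\star$ be a contested equilibrium and $x$ any equilibrium. If $T_j=0$ at $x$, then $b_j=0$ and some $x^\star_{ij}>0$. An arbitrarily small move by $i$ toward $x_i^\star$ wins $R_j$ at vanishing loss elsewhere, which is impossible. So all totals are positive.

Add \eqref{eq:foc} for the two equilibria and apply \eqref{eq:D}. Since $\sum_i(s_{ij}-t_{ij})=t_{0j}(1-e^{-z_j})$, we obtain $\sum_jR_j\sum_{i=0}^n\cD_{ij}\le0$. Now \eqref{eq:Db} gives $x=x^\star$.

For the second claim, first let every $b_j>0$. Fix $j$ and choose $i$ with $t_{ij}\le1/2$. Apply \eqref{eq:foc} with $x'=W_i\mathbf e_j$. Since $c_i\ge0$ and $p^\star_{il}x^\star_{il}\le1/4$ for every $l$,
\[
\frac{R_jW_i}{2T_j^\star}\le c_i(W_i\mathbf e_j)+\frac{R_\Sigma}4 .
\]
This is the first bound. For any $i$ with $x^\star_{ij}>0$, setting that coordinate to zero saves at least $d_jx^\star_{ij}$. Then \eqref{eq:foc} gives $R_jp^\star_{ij}\ge d_j$, so $1-t_{ij}\ge d_j\underline T_j/R_j$. The same bound holds if $x^\star_{ij}=0$, because its right side is at most $1/2$.

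For general $b\ge0$, take a limit point of equilibria with backgrounds $b+\tau\1$ as $\tau\downarrow0$. The bounds \eqref{eq:apriori} and condition \eqref{eq:foc} pass to the limit. The limit is therefore a contested equilibrium.
\end{proof}

\subsection{Longer steps for the projected method}

Consider the baseline model with positive background stake, and let $\cF=-(\nabla_{x_i}u_i)_i$. Its Jacobian at $x=0$ is the sum of two positive semidefinite matrices. One has position blocks $R_jb_j^{-2}(I+\1\1^\trans)$ and the other has allocator blocks $\eta_iV$. Every Lipschitz constant $L_\cF$ on $\cX$ therefore satisfies
\begin{equation}
\label{eq:rho}
L_\cF\ge\max\Bigl\{(n+1)\max_j\frac{R_j}{b_j^2},\,L\Bigr\},
\qquad
\varrho=\frac{L_\cF}{\mu_R}\ge\max\Bigl\{(n+1)\chi^3,\frac L{\mu_R}\Bigr\}.
\end{equation}

\begin{proposition}[Cocoercivity]
\label{prop:long}
In the baseline model with every $b_j>0$, let $\ell=(n+1)\max_jR_j/b_j^2+L\le2L_\cF$. For $x,x'\in\cX$,
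\begin{equation}
\label{eq:coco}
\norm{\cF(x)-\cF(x')}^2\le\ell\,\langle\cF(x)-\cF(x'),x-x'\rangle .
\end{equation}
For $0<\tau<2/\ell$, the map $x\mapsto\Pi_\cX(x-\tau\cF(x))$ multiplies squared distances by at most $1-\tau(2-\tau\ell)\mu_R$.
\end{proposition}

\begin{proof}
Fix a position, put $\xi=\log T$, and let a dot denote differentiation along a segment. Then $\dot x=T(\dot s+s\dot\xi)$, $\dot p=-(\dot s+(\1-s)\dot\xi)/T$, and $\1^\trans\dot s=b\dot\xi/T$. Hence
\[
N:=-\dot p^\trans\dot x=\norm{\dot s}^2+h\dot\xi^2,\qquad h=1-\norm s^2\ge b/T .
\]
By Cauchy--Schwarz,
\[
\norm{\dot p}^2\le\frac{1+n/h}{T^2}N\le\frac{n+1}{b^2}N,
\qquad
\norm{\dot x}^2\le\frac{T^2}hN\le\frac{\overline T^{\,3}}bN .
\]
Integrate along the segment using Jensen's inequality, restore the factors $R_j$, and sum over positions. The second bound recovers the modulus $\mu_R$. The first gives \eqref{eq:coco} for the reward part of $\cF$, with constant $\ell-L$.

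The gradient of an $L$-smooth convex function satisfies \eqref{eq:coco} with constant $L$ \citep[Theorem~2.1.5]{nesterov2004}. The two constants add, again by Cauchy--Schwarz. The last claim follows by expanding $\norm{x-x'-\tau(\cF(x)-\cF(x'))}^2$, since projection is nonexpansive.
\end{proof}

With linear costs and identical positions, \eqref{eq:rho} and \eqref{eq:coco} show that the least Lipschitz constant gives exactly $\varrho=(n+1)\chi^3$.

\section{Accelerated Equilibrium Computation}
\label{sec:method}

\subsection{The share method}

The method takes parameters $\delta\in(0,1]$ and $\mu>0$, and lower bounds $\underline T_j>0$ on the equilibrium totals. Set
\[
\lambda=2\sqrt{n/\delta},\qquad\theta=\sqrt{L/\mu},\qquad\Lambda=\lambda+\theta .
\]
For $\zeta\in\R$ and $x\ge0$, let $\sigma=\sigma_\zeta(x)\in[0,1]$ be the solution of $\sigma e^{\zeta+\lambda\sigma}=\min\{x,e^{\zeta+\lambda}\}$. Define the payment schedule
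\[
P_\zeta(x)=\sigma+\frac{\lambda-1}2\sigma^2-\frac\lambda3\sigma^3 .
\]
The derivative of the right side in $\sigma$ is $(1-\sigma)(1+\lambda\sigma)$. Therefore
\begin{equation}
\label{eq:P}
P_\zeta'(x)=\frac{1-\sigma}T,\qquad\text{where }T=e^{\zeta+\lambda\sigma}\text{ and }\sigma=\min\{1,x/T\}.
\end{equation}
This derivative is continuous and nonincreasing, so $P_\zeta$ is concave.

The state consists of exposures $x$, their average $\bar x$, reported shares $s$, log totals $\xi$, and their average $\bar\xi$. Start from any $x^0=\bar x^0\in\cX$, with $s^0=0$ and $\xi_j^0=\bar\xi_j^0=\log\overline T_j$. A superscript $+$ denotes the next iterate.

\paragraph{Coordinator step.}
For each $j$, find the zero of the strictly increasing function
\begin{equation}
\label{eq:H}
H_j(\omega)=\lambda\delta(\omega-\xi_j)+\frac{\lambda\delta}{1+\lambda}(\omega-\bar\xi_j)+1-b_je^{-\omega}-\sum_is_{ij}.
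\end{equation}
Project it onto $[\log\underline T_j,\log\overline T_j]$ to obtain $\xi_j^+$. Set $\bar\xi^+=(\lambda\bar\xi+\xi^+)/(1+\lambda)$ and broadcast $2\xi^+-\xi$.

\paragraph{Allocator step.}
Allocator $i$ sets $\zeta_{ij}=2\xi_j^+-\xi_j-\lambda s_{ij}$ and $\tilde x_i=(\theta\bar x_i+x_i)/(1+\theta)$. It chooses
\begin{equation}
\label{eq:local}
x_i^+\in\operatorname*{arg\,max}_{x'\in\cX_i}
\Bigl\{\sum_jR_jP_{\zeta_{ij}}(x'_j)-\langle\nabla f_i(\tilde x_i),x'\rangle-\frac{\theta\mu}2\norm{x'-x_i}^2-\psi_i(x')\Bigr\}.
\end{equation}
It then reports $s_{ij}^+=\sigma_{\zeta_{ij}}(x_{ij}^+)$ and sets $\bar x_i^+=(\theta\bar x_i+x_i^+)/(1+\theta)$.

One iteration is one round. In the baseline model, \eqref{eq:local} has a separable concave objective and a single constraint coupling the coordinates, as does the projection that it replaces.

\subsection{Global convergence}

The initial error enters the bounds through
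\[
D=\max\Bigl\{4,\max_j\log\frac{\overline T_j}{\underline T_j}\Bigr\},
\qquad
\overline E=2\lambda D^2R_\Sigma+\frac{\theta(L+\mu)}2\norm{x^0-x^\star}^2 .
\]

\begin{theorem}[Accelerated certified computation]
\label{thm:main}
Let $x^\star$ be a contested equilibrium, and hence the unique equilibrium.
\begin{enumerate}
\item[(a)] Suppose every $b_j>0$, so that $x^\star$ exists. Take $\underline T_j=b_j$, $\delta=1/\chi$, and $\mu=\mu_R$. Then $\Lambda=2\sqrt{n\chi}+\sqrt{L/\mu_R}$, and for all $k\ge0$,
\[
\norm{x^{k+1}-x^\star}^2\le\frac{3\overline E}{\mu}\Bigl(1+\frac1{2\Lambda}\Bigr)^{-k}.
\]
In the baseline model, $\Lambda\le3\sqrt\varrho$.
\item[(b)] Allow any $b\ge0$. Take $0<\underline T_j\le T_j^\star$, $0<\delta\le\delta^\star$, and $\mu=\delta\min_jR_j/\overline T_j^{\,2}$. Then
\[
\norm{x^{k+1}-x^\star}^2\le\frac{5\overline E}{\mu}\Bigl(1+\frac1{100\Lambda}\Bigr)^{-(k-k_0)}
\quad\text{for }
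k\ge k_0:=\Bigl\lceil26D\Lambda\log\Bigl(1+\frac{\overline E}{\lambda\delta R_{\min}}\Bigr)\Bigr\rceil .
\]
\end{enumerate}
\end{theorem}

The argument has five steps. The first two derive one inequality for the allocators and one for the coordinator. The third adds them to obtain a decreasing energy. The last two compare the decrease with the energy itself, using background stake for (a) and competition among allocators for (b).

\begin{proof}
Write $\Delta$ for the change in a quantity over one iteration. At a fixed position, with its index suppressed, define
\[
y=(s_i-t_i)_{i=1}^n,\qquad z=\xi-\log T^\star,\qquad\bar z=\bar\xi-\log T^\star,\qquad g=z^+-\bar z^+=\lambda\Delta\bar z .
\]
Let $p_i^+=P'_{\zeta_i}(x_i^+)$. By \eqref{eq:P}, Lemma~\ref{lem:share} applies to $(x_i^+,s_i^+,p_i^+)$ with log ratio
\begin{equation}
\label{eq:zi}
z_i=z^++\Delta z+\lambda\Delta y_i .
\end{equation}
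Call its remainder $\cD_i$, and let $\cD_0=t_0z^+(1-e^{-z^+})$. In both parts of the theorem, $\mu\le R_j(1-t_{ij})/\overline T_j^{\,2}$ for all $i\ge1$ and all $j$. In (a), this uses $1-t_{ij}\ge b_j/\overline T_j$. The lemma therefore gives
\begin{equation}
\label{eq:control}
\norm{y_j^+}^2\le\sum_{i=1}^n\cD_{ij},
\qquad
\mu\norm{x^+-x^\star}^2\le3\sum_jR_j\sum_{i=1}^n\cD_{ij}.
\end{equation}

\medskip\noindent\emph{Step 1: the allocators.}
Define
\[
B(x)=\sum_i\bigl[f_i(x_i)-f_i(x_i^\star)-\langle\nabla f_i(x_i^\star),x_i-x_i^\star\rangle\bigr].
\]
This function is convex, $L$-smooth, nonnegative, and zero at $x^\star$. By optimality in \eqref{eq:local}, the vector $(R_jp_{ij}^+)_j-\nabla f_i(\tilde x_i)-\theta\mu\Delta x_i$ is a subgradient of $\psi_i$ at $x_i^+$, relative to $\cX_i$. At equilibrium, $(R_jp_{ij}^\star)_j-\nabla f_i(x_i^\star)$ is one at $x_i^\star$. Subgradients are monotone, so
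\[
J:=\sum_{i,j}R_j(p_{ij}^+-p_{ij}^\star)(x_{ij}^+-x_{ij}^\star)\ge\langle\nabla B(\tilde x)+\theta\mu\Delta x,\,x^+-x^\star\rangle .
\]
The averaging rules give
\[
(1+\theta)(\bar x^+-\tilde x)=\Delta x=\theta(\bar x-\tilde x)+(x^\star-\tilde x)+(x^+-x^\star).
\]
Apply smoothness at $\tilde x$, followed by convexity toward $\bar x$ and $x^\star$. This yields
\[
(1+\theta)B(\bar x^+)\le\theta B(\bar x)+\langle\nabla B(\tilde x),x^+-x^\star\rangle+\frac L{2(1+\theta)}\norm{\Delta x}^2 .
\]
Now $L/(1+\theta)\le\theta\mu$ and $2\langle\Delta x,x^+-x^\star\rangle=\Delta(\norm{x-x^\star}^2)+\norm{\Delta x}^2$. With $G=B(\bar x)+\frac\mu2\norm{x-x^\star}^2$, we conclude that
\begin{equation}
\label{eq:step1}
J\ge\theta\Delta G+B(\bar x^+).
\end{equation}

\medskip\noindent\emph{Step 2: the coordinator.}
Fix a position and set $Q(y,z)=\lambda\norm y^2+2z\1^\trans y+\lambda\delta z^2$. Since $2\sqrt n=\lambda\sqrt\delta$,
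\begin{equation}
\label{eq:Q}
\frac\lambda2(\norm y^2+\delta z^2)\le Q(y,z)\le\frac{3\lambda}2(\norm y^2+\delta z^2).
\end{equation}
The projection interval contains $\log T^\star$ and $H$ is increasing, so $z^+H(\xi^+)\le0$. Because $t_0+\sum_{i\ge1}t_i=1$, this reads
\[
z^+\1^\trans y\ge\lambda\delta z^+\Delta z+\delta z^+g+\cD_0 .
\]
Combining it with \eqref{eq:zi} gives
\[
\sum_iy_i^+z_i\ge\bigl[\lambda\langle y^+,\Delta y\rangle+z^+\1^\trans\Delta y+\Delta z\,\1^\trans y^++\lambda\delta z^+\Delta z\bigr]+\delta z^+g+\cD_0 .
\]
The bracket equals $\frac12\Delta Q+\frac12Q(\Delta y,\Delta z)$. Also, $z^+g=g^2+\lambda\bar z^+\Delta\bar z\ge g^2+\frac\lambda2\Delta(\bar z^2)$. Using \eqref{eq:Q} and $\lambda\ge2$, we obtain
\begin{equation}
\label{eq:step2}
\sum_iy_i^+z_i\ge\Delta\Bigl(\frac12Q+\frac{\lambda\delta}2\bar z^2\Bigr)+\cD_0+\delta g^2+\frac\delta2(\Delta z)^2 .
\end{equation}

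\medskip\noindent\emph{Step 3: the energy.}
Define the nonnegative quantities
\begin{gather*}
E=\theta G+\sum_jR_j\Bigl(\frac12Q(y_j,z_j)+\frac{\lambda\delta}2\bar z_j^2\Bigr),\\
S_j=\sum_{i=0}^n\cD_{ij}+\delta g_j^2+\frac\delta2(\Delta z_j)^2,
\qquad
S=B(\bar x^+)+\sum_jR_jS_j .
\end{gather*}
By \eqref{eq:D}, $-J=\sum_jR_j\sum_{i\ge1}(y_{ij}^+z_{ij}+\cD_{ij})$. Thus \eqref{eq:step1} and \eqref{eq:step2} give
\begin{equation}
\label{eq:energy}
E-E^+\ge S .
\end{equation}
Initially $\norm{y_j}\le1$ and $|z_j|=|\bar z_j|\le D$, so $E_0\le\overline E$. By \eqref{eq:control} and \eqref{eq:energy},
\begin{equation}
\label{eq:distance}
\norm{x^{k+1}-x^\star}^2\le3E_k/\mu .
\end{equation}
Inequality \eqref{eq:control} also gives $G^+\le\frac32S$. Together with \eqref{eq:Q}, this yields
\begin{equation}
\label{eq:upper}
E^+\le\frac32\theta S+\lambda\sum_jR_j\Bigl(\frac34\norm{y_j^+}^2+\frac34\delta(z_j^+)^2+\frac12\delta(\bar z_j^+)^2\Bigr).
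\end{equation}

\medskip\noindent\emph{Step 4: curvature from background stake.}
In (a), \eqref{eq:D0} gives $\cD_0\ge\delta(z^+)^2$. Since $(\bar z^+)^2\le2(z^+)^2+2g^2$, each parenthesis in \eqref{eq:upper} is at most $2S_j$. Hence
\[
E^+\le2\Lambda S\le2\Lambda(E-E^+).
\]
Iterating and applying \eqref{eq:distance} proves the rate. The bound $\Lambda\le3\sqrt\varrho$ follows from \eqref{eq:rho}.

\medskip\noindent\emph{Step 5: curvature from competition.}
In (b), every position satisfies
\[
t_0+\sum_{i\ge1}t_i(1-t_i)=1-\sum_{i\ge1}t_i^2\ge\delta^\star\ge\delta .
\]
Fix weights $w_0\in[0,t_0]$ and $w_i\in[0,t_i(1-t_i)]$ with $\sum_{i=0}^nw_i=\delta$. Put $r=\sum_{i\ge1}w_iy_i$, so that $|r|\le\delta\norm y$.

Suppose that from some iteration onward, $|\bar z_j|\le D'$ for all $j$, where $D'\ge4$. Apply \eqref{eq:Da} and \eqref{eq:D0} with $q=\bar z/D'$. The remainders are nonnegative, so the coefficients of $qz-q^2$ may be lowered to the weights $w_i$. By \eqref{eq:zi},
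\[
D'\sum_{i=0}^n\cD_i\ge\bar z\bigl[\delta z^++(\delta-w_0)\Delta z+\lambda\Delta r\bigr]-\frac\delta4\bar z^2 .
\]
Substitute $z^+=\bar z+(1+1/\lambda)g$ and $\lambda\bar z\Delta r=\lambda\Delta(\bar zr)-r^+g$. Bound the cross terms by
\[
\tfrac32|\bar zg|\le\tfrac14\bar z^2+\tfrac94g^2,\qquad
|\bar z\Delta z|\le\tfrac14\bar z^2+(\Delta z)^2,\qquad
|r^+g|\le\norm{y^+}^2+\tfrac\delta4g^2 .
\]
Using \eqref{eq:control}, we obtain at each position $j$
\begin{equation}
\label{eq:cross}
\frac\delta4\bar z^2+\lambda\Delta(\bar zr)\le(D'+1)\sum_{i=0}^n\cD_i+\frac52\delta g^2+\delta(\Delta z)^2\le\frac54D'S_j .
\end{equation}

Let $Z=\sum_jR_j\bar z_j^2$ and
\[
\Phi=E+\frac\lambda{2D'}\sum_jR_j\bar z_jr_j .
\]
Since $|\bar zr|\le\delta\bar z^2+\norm y^2/4$, inequality \eqref{eq:Q} gives $\frac34E\le\Phi\le\frac54E$. By \eqref{eq:energy} and \eqref{eq:cross},
\[
\Phi-\Phi^+\ge\frac38S+\frac\delta{8D'}Z .
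\]
Insert $(z^+)^2\le2\bar z^2+\frac92g^2$ and $(\bar z^+)^2\le2\bar z^2+\frac12g^2$ into \eqref{eq:upper}. This gives
\[
E^+\le4\Lambda S+\frac52\Lambda\delta Z\le20D'\Lambda(\Phi-\Phi^+),
\]
so $\Phi^+\le25D'\Lambda(\Phi-\Phi^+)$. Over any $l$ such iterations, $E$ is therefore multiplied by at most
\begin{equation}
\label{eq:factor}
\frac53\Bigl(1+\frac1{25D'\Lambda}\Bigr)^{-l}.
\end{equation}

The averages $\bar\xi_j$ stay in their projection intervals, so $D'=D$ is valid from the start. Hence $E_{k_0}\le\frac53\lambda\delta R_{\min}$. Since $E$ never increases, $\bar z_j^2\le10/3$ for every $j$ from then on. We may thus apply \eqref{eq:factor} from iteration $k_0$ with $D'=4$. Together with $E_{k_0}\le\overline E$ and \eqref{eq:distance}, this proves (b).
\end{proof}

Part (b) shows that rival allocators can supply the curvature otherwise provided by background stake. Under the baseline assumptions of Proposition~\ref{prop:unique}, the bounds \eqref{eq:apriori} give admissible values of $\underline T_j$ and $\delta$ that do not involve $b$. The resulting round count stays bounded as $b\to0$, whereas $\varrho\to\infty$.

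\section{A Matching Lower Bound}
\label{sec:lower}

Let $\mathcal G(n,\chi_0,\nu)$ be the class of games with $n$ allocators, any number of positions, and
\[
R_j=1,\qquad b_j>0,\qquad\overline T_j\le2,\qquad\chi\le\chi_0,\qquad L\le\nu\mu_R .
\]
The conditions on $R_j$ and $\overline T_j$ fix the scale on which error is measured. Auxiliary symbols in this section are unrelated to those in Section~\ref{sec:method}.

\subsection{A nonlinear chain}

The equilibria of our hard games solve a chain of linear equations with a small nonlinear perturbation. The quantity to be bounded is exponentially small, so the perturbation must be controlled in relative terms at each link. Let $\mathcal L_P$ denote the Laplacian of the path on $P$ vertices.

\begin{lemma}[Perturbed chain]
\label{lem:chain}
Let $K\ge1$, $a>0$, and $r\in\{1,2\}$. Let $\cE$ be a $C^1$ vector field on the closed Euclidean ball of radius $2a$ about zero, with $\cE(0)=0$ and Jacobian norm at most $\epsilon_0=1/(100K^2)$. For every symmetric $M\succeq I$ and unit vector $e_1$, the equation
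\begin{equation}
\label{eq:chain}
Mz+\cE(z)=ae_1
\end{equation}
has a unique solution in the ball. Let $e_1,e_2,\ldots$ be a finite orthonormal sequence. Let $M_1,M_2,\ldots\succeq I$ be symmetric, with solutions $z_1,z_2,\ldots$, and suppose that for each index $k$ in range:
\begin{enumerate}
\item[(i)] $M_k$ preserves the span of $e_1,\ldots,e_{rk}$ and has matrix $I+K\mathcal L_{rk}$ in that basis;
\item[(ii)] $M_{k+1}=M_k+Kg_kg_k^\trans$, where $g_k=e_{rk}-e_{rk+1}$;
\item[(iii)] $e_{rk+1},\ldots,e_{rk+r}$ are orthogonal to $z_k$.
\end{enumerate}
Then $\norm{z_k-z_{k-1}}\ge2aK^{-1/2}\exp(-3k/\sqrt K)$ for $k\ge2$.
\end{lemma}

\begin{proof}
The map $z\mapsto M^{-1}(ae_1-\cE(z))$ is a contraction of the ball into itself. This proves the first claim.

Put $\alpha_k=\langle e_{rk},z_k\rangle$. Averaging the Jacobian gives $\cE(z_{k+1})-\cE(z_k)=J_k(z_{k+1}-z_k)$ with $\norm{J_k}\le\epsilon_0$. By (ii) and (iii), $(M_{k+1}+J_k)(z_{k+1}-z_k)=-K\alpha_kg_k$, and so
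\begin{equation}
\label{eq:transfer}
\alpha_{k+1}=\langle e_{rk+r},z_{k+1}-z_k\rangle=-K\alpha_k\langle e_{rk+r},(M_{k+1}+J_k)^{-1}g_k\rangle .
\end{equation}

Define $\omega>0$ by $\cosh\omega=1+1/(2K)$. Then $\omega\le K^{-1/2}\le\sinh\omega$. The solution of $(I+K\mathcal L_P)y=(a,0,\ldots,0)$ has $l$th coordinate proportional to $\cosh((P-l+\frac12)\omega)$, and its coordinates sum to $a$. By (i), the value of $\alpha_k$ when $\cE=0$ is therefore
\[
\alpha_k^0=a\,\frac{\sinh\omega}{\sinh(rk\omega)} .
\]
The linear solutions satisfy (iii) automatically, so \eqref{eq:transfer} applies to them with $J_k=0$. It gives
\[
q_k:=-K\langle e_{rk+r},M_{k+1}^{-1}g_k\rangle=\frac{\alpha^0_{k+1}}{\alpha_k^0}\ge\frac1{2\cosh(r\omega)}\ge\frac17 .
\]

We have $\norm{(M_{k+1}+J_k)^{-1}-M_{k+1}^{-1}}\le\epsilon_0/(1-\epsilon_0)$. The multiplier of $\alpha_k$ in \eqref{eq:transfer} is thus at least $q_k-2K\epsilon_0\ge q_k(1-\frac1{7K})$. Also $\alpha_1^0\ge a/3$, so $\alpha_1\ge\alpha_1^0-2a\epsilon_0\ge\alpha_1^0(1-\frac1{7K})$. By induction,
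\[
\alpha_k\ge\alpha_k^0\Bigl(1-\frac1{7K}\Bigr)^k\ge2aK^{-1/2}\exp(-3k/\sqrt K).
\]
Finally, \eqref{eq:transfer} gives $\norm{z_k-z_{k-1}}\ge\alpha_k$.
\end{proof}

\subsection{Optimal round complexity}

\begin{theorem}[Optimality]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $\chi_0\ge16$, $\nu\ge0$, and $0<\varepsilon\le(n\chi_0+\nu)^{-C}$. The least number of rounds in which a deterministic protocol can guarantee an output $\hat x$ with $\norm{\hat x-x^\star}\le\varepsilon\sqrt m$ on all of $\mathcal G(n,\chi_0,\nu)$ is
\[
\Theta\Bigl(\bigl(\sqrt{n\chi_0}+\sqrt\nu\bigr)\log\frac1\varepsilon\Bigr),
\]
with absolute implied constants. The lower bound holds already for $\cX_i=[0,W_i]^m$ and allocator-specific convex quadratic costs.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:main}. For the lower bound we build one family of games for each of the two terms. In each family, two games with different equilibria give the same answers for $k$ rounds.

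\begin{proof}
On this class, $\mu_R\ge1/(4\chi_0)$, $R_\Sigma=m$, and $\norm{x^0-x^\star}^2\le4m$. Hence $\overline E/\mu_R\le m(n\chi_0+\nu)^{O(1)}$, and Theorem~\ref{thm:main}(a) gives the upper bound.

Now fix a protocol that succeeds in $k$ rounds. Set $m=(n+1)k+5$, $b_j=\beta:=2/\chi_0\le1/8$, and $W_1=1$. Each family below has a parameter $K$ and an amplitude $a=c_0K^{-4}$, where $c_0>0$ is a sufficiently small absolute constant. The vectors $v_1,v_2,\ldots\in\R^m$ will be orthonormal and orthogonal to $\1$. An \emph{inactive} allocator has $f_i=0$ and $\psi_i(x)=2\1^\trans x/\beta$. Marginal rewards never exceed $1/\beta$, so its best response is always zero.

\medskip\noindent\emph{Step 1: games for the case $\nu<64n\chi_0$.}
Take $f_i=0$ and $L=0$. Put
\[
N=\Bigl\lfloor\frac{n-1}2\Bigr\rfloor,\qquad h=\frac N{2\beta},\qquad\sigma=\frac1{4h},\qquad K=\frac h2-\frac14 .
\]
Then $h\ge4$, $h/3\le K\le h/2$, and $n\chi_0/48\le K\le n\chi_0$.

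Allocator $1$ has cost $2\beta\1^\trans x$. The others have $W_i=2\sigma$. They form groups $0$ and $1$ of size $N$, and any remaining allocator is inactive. Since $\overline T_j\le1+4\beta\le2$, these games belong to the class.

In game $\Gamma_l$, members of group $0$ have linear cost $(1-\sigma)\1^\trans x-av_1^\trans x$, and members of group $1$ have linear cost $(1-\sigma)\1^\trans x$. In addition, for each $1\le l'<l$, every member of group $l'\bmod2$ pays the \emph{link} cost
\[
\frac K2\bigl((v_{l'}-v_{l'+1})^\trans x\bigr)^2 .
\]

We look for an equilibrium in which the groups play $\sigma\1+y$ and $\sigma\1+w$, with $z=(y,w)$ of norm at most $2a$. At position $j$, allocator $1$ faces exposure $2\beta\gamma_j$, where $\gamma_j=1+h(y_j+w_j)$. Its interior first-order condition is $T_j=\sqrt{\gamma_j}$, that is, $x_{1j}=\sqrt{\gamma_j}-2\beta\gamma_j$. Since $\beta\ge1/(6K)$ and $\sigma\ge1/(12K)$, a small $c_0$ ensures $|\gamma_j-1|\le\beta$ and $2a<\sigma$. All these exposures are then interior.

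The marginal reward of a member of group $0$ is
\[
\gamma_j^{-1/2}-\frac{\sigma+y_j}{\gamma_j}=1-\sigma-y_j-K(y_j+w_j)-\cE_{0j}(z),
\]
where $\cE_{0j}$ is the Taylor remainder. Group $1$ has the same formula with $y$ and $w$ exchanged. The second derivatives of these expressions are $O(h^2)$. The Jacobian of $\cE$ is block diagonal over positions, so its norm is $O(h^2a)$. This is at most $\epsilon_0$ for small $c_0$.

Write $v^{[l]}=(v,0)$ for even $l$ and $v^{[l]}=(0,-v)$ for odd $l$. Set $r=2$, $e_{2l-1}=v_l^{[l-1]}$, and $e_{2l}=v_l^{[l]}$. Then $g_l=(v_l-v_{l+1})^{[l]}$, and the groups' first-order conditions in $\Gamma_l$ are \eqref{eq:chain} with
\[
M_l=I+K\begin{pmatrix}I&I\\I&I\end{pmatrix}+K\sum_{l'<l}g_{l'}g_{l'}^\trans .
\]
The middle term supplies the path edges between $e_{2l'-1}$ and $e_{2l'}$, and the last term supplies the remaining edges. Conditions (i) and (ii) therefore hold. By Proposition~\ref{prop:unique}, the solution $z_l$ describes the unique equilibrium of $\Gamma_l$.

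\medskip\noindent\emph{Step 2: answering payment queries.}
Choose $v_1$ arbitrarily. Before round $l$, the vectors $v_1,\ldots,v_l$ are fixed and we maintain two properties. All earlier answers are valid for $\Gamma_l$, and all earlier answers from group $l\bmod2$ are orthogonal to $v_l$.

In round $l$, first answer for every allocator outside that group according to $\Gamma_l$. Next choose $v_{l+1}$ orthogonal to $\1$, to $v_1,\ldots,v_l$, to both halves of $z_l$, and to all answers so far. Finally, answer for group $l\bmod2$ according to $\Gamma_{l+1}$.

The new link affects only that group. It is nonnegative everywhere and vanishes at the group's earlier answers. Those answers thus remain maximizers with unchanged costs, whatever the payment schedules were. Both properties are restored, and (iii) holds.

After round $k$, repeat the construction once more without queries. No choice involves more than $(n+1)k+4<m$ orthogonality conditions. The transcript is valid for both $\Gamma_{k+1}$ and $\Gamma_{k+2}$.

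\medskip\noindent\emph{Step 3: games for the case $\nu\ge64n\chi_0$.}
Put $K=\nu/64$. Allocators other than $1$ are inactive and have $W_i=\beta/n$. In game $\Gamma_l$, let $\psi_1=0$ and
\[
f_1(x)=\beta\1^\trans x-2\beta av_1^\trans x+\beta K\sum_{l'<l}\bigl((v_{l'}-v_{l'+1})^\trans x\bigr)^2 .
\]
We may take $L=8\beta K$. Since $\overline T_j\le2$ and $\mu_R\ge\beta/8$, these games belong to the class.

Write $x_1=(1-\beta)\1+z$, which is interior when $\norm z\le2a<\beta$. The marginal reward at position $j$ is $\beta(1+z_j)^{-2}$. After division by $2\beta$, the first-order condition is \eqref{eq:chain} with
\[
r=1,\qquad e_l=v_l,\qquad M_l=I+K\sum_{l'<l}g_{l'}g_{l'}^\trans,\qquad\cE_j(z)=\frac{1-(1+z_j)^{-2}}2-z_j .
\]
The Jacobian of $\cE$ has norm $O(a)$, which is at most $\epsilon_0$ for small $c_0$. Conditions (i) and (ii) are immediate.

Only the gradient queries to allocator $1$ carry information. In round $l$, choose $v_l$ orthogonal to $\1$, to the earlier directions, to the solution for $\Gamma_{l-1}$ if $l>1$, and to all of allocator $1$'s query points, including the current one. Answer according to $\Gamma_l$. Every later link vanishes at these points together with its gradient, and (iii) holds. Two further choices after round $k$ again give a transcript valid for both $\Gamma_{k+1}$ and $\Gamma_{k+2}$. At most $2k+3<m$ orthogonality conditions arise in each choice.

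\medskip\noindent\emph{Step 4: counting rounds.}
In either case, the same output is within $\varepsilon\sqrt m$ of both equilibria. Lemma~\ref{lem:chain} gives
\[
\varepsilon\sqrt m\ge c_0K^{-9/2}\exp\bigl(-3(k+2)/\sqrt K\bigr).
\]
Since $n\le3K$, we have $m\le5K(k+1)\le5K^{3/2}\exp(k/\sqrt K)$. Hence $\varepsilon\ge c_1K^{-6}\exp(-4k/\sqrt K)$ for an absolute $c_1>0$. In both cases $K=\Theta(n\chi_0+\nu)$. Taking $C$ large enough yields $k\ge\frac18\sqrt K\log(1/\varepsilon)$.
\end{proof}

The first family explains why $n$ and $\chi$ multiply. A common move by the small allocators changes the exposure facing the dominant allocator by order $n$. The dominant allocator's response then amplifies that change by order $\chi$.

\section{Implications, Scope, and Limitations}
\label{sec:scope}

\paragraph{Risk costs need not slow coordination.}
An allocator that can optimize against its full cost may place that cost in $\psi_i$. If all do so, then $L=0$. The rate in Theorem~\ref{thm:main}(a) then depends only on $n\chi$, whatever the covariances, reuse caps, and reward pools. Nonsmooth convex costs such as conditional value at risk are covered.

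\paragraph{What is counted.}
The bounds count rounds and assume exact solutions of \eqref{eq:H} and \eqref{eq:local}. They are not bit-complexity bounds. Allocators are assumed to follow the protocol, and incentives to misreport are not studied.

\paragraph{Scope of optimality.}
Theorem~\ref{thm:lower} is a worst-case statement about deterministic protocols in the query model of Section~\ref{sec:model}. Its instances have many positions and allocator-specific costs, as permitted by Corollary~6.3 of \citet{zhang2026}. It does not rule out faster methods when positions are few or costs are public. We do not claim that the burn-in in Theorem~\ref{thm:main}(b) is necessary.

\section{Conclusion}

Shares and log totals expose structure in proportional rewards that strong monotonicity alone does not capture. With positive background stake, they reduce the certified number of rounds per halving of the error from order $\varrho^2$ to order $\sqrt{n\chi}+\sqrt{L/\mu_R}$. That order is optimal in the setting of Theorem~\ref{thm:lower}. When background stake vanishes, the same method keeps a square-root rate after a burn-in, as long as the equilibrium remains contested.

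\end{document}
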